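\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the Mixed-ISC error bound\\
for mixed membership community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-ISC is a spectral method of Qing and Wang that estimates memberships in $K$
overlapping communities from $K+1$ eigenvectors. We give a short proof of its
error bound under the degree-corrected mixed membership (DCMM) model. Low-rank
approximation and one least-squares identity replace the perturbation analysis of
eigenvalues, eigenvectors and inverse Gram matrices. The resulting bound is
smaller than the original one, has no eigengap factor, and holds with probability
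at least $1-n^{-4}$. As in the original proof, the target is the row-normalized
matrix of population projection coefficients. An example shows that this reading
of the theorem cannot be dropped.
\end{abstract}

\section{Introduction}

Nodes of social and scientific networks often take part in several communities,
and many spectral methods have been designed to estimate their membership weights,
see \cite{JKL,MSC,PA,MixedRSC,OCCAM}. The data are a simple undirected graph on $n$
nodes, recorded in a symmetric matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal.
With $K$ communities, most of these methods keep $K$ eigenvectors of $A$ or of a
Laplacian.

Jin et al.\ \cite{SCOREplus} observed that one more eigenvector helps on weak
signal networks, whose $K$-th and $(K+1)$-th eigenvalues are close. Qing and Wang
\cite{QW} combined this idea with the $K$-medians approach of Zhang et al.\
\cite{OCCAM} and called the method Mixed-ISC. Their main result
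\cite[Theorem 4.5]{QW} bounds its error in Frobenius norm. The proof follows the
noise through the Laplacian, its eigenvalues, its eigenvectors, the cluster
centers, the Gram matrix of the centers and the inverse of that matrix. They use a
similar chain of lemmas for another estimator in \cite{MixedSLIM}. We know of no
other proof for Mixed-ISC.

We show that most links of this chain can be removed. Our proof differs from
theirs in three respects.
\begin{itemize}
\item The Laplacian is compared with a row-rescaled population Laplacian. Row
normalization erases the rescaling, and the difference of the two matrices
consists of two terms that are bounded at once.
\item Eigenvalues and eigenvectors are never estimated. The embedding is isometric
to a best low-rank approximation of the Laplacian, so neither the Davis--Kahan
theorem nor an eigengap is needed, and the extra eigenvector needs no separate
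treatment.
\item No inverse is perturbed. The population least-squares problem has zero
residual, which gives the reconstruction error by a single identity.
\end{itemize}

The tools themselves are known. Low-rank truncation was used for graph
partitioning by McSherry \cite{McSherry}, and together with row normalization and
$K$-medians by Gao et al.\ \cite{GMZZ}. Zhou and Amini \cite{ZA} exploited its
isometry with eigenvalue-weighted eigenvectors. We also use Procrustes alignment
\cite{Schonemann} and an identity that is standard in least-squares perturbation
theory \cite{Wedin}. Our treatment of the centers is a shortened form of the
argument in \cite{OCCAM,QW}.

One point about the statement must be made at the outset. The proof in \cite{QW}
begins by equating the memberships with the normalized rows of a population
coefficient matrix $Y$. We prove the theorem with this same target and no further
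assumption. If the target is instead the membership matrix of an arbitrary DCMM
parametrization, the bound is false.

Sections \ref{sec2} and \ref{sec3} recall the model and the algorithm. Section
\ref{sec4} states three lemmas and the theorem, whose proofs are in Appendix
\ref{appA}. Section \ref{sec5}, which those proofs do not use, relates the target
to the model parameters. Section \ref{sec6} contains closing comments.

\section{Settings and Model}\label{sec2}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, $Q'$ for the transpose of $Q$ and $Q_i$ for its $i$-th row. A star
denotes normalization: $a^*=a/\|a\|$, and $Q^*$ has rows $Q_i/\|Q_i\|$. If $Q$ has
independent rows, then $Q^+=Q'(QQ')^{-1}$ satisfies $QQ^+=I$ and
$\|Q^+\|=1/\sigma_{\min}(Q)$. Eigenvalues are ordered by decreasing magnitude. In
any norm, the triangle inequality through $a/\|b\|$ gives
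\begin{equation}\label{norm}
\|a^*-b^*\|\le 2\|a-b\|/\|b\|\qquad(b\ne0).
\end{equation}
This remains true for $a=0$ if $a^*$ is any unit vector.

The model $DCMM(n,P,\Theta,\Pi)$ of \cite{JKL} is specified by an $n\times K$ matrix
$\Pi$ whose rows $\pi_i$ are probability vectors, a symmetric, nonsingular and
irreducible $P\in[0,1]^{K\times K}$, and $\Theta=\mathrm{diag}(\theta)$ with all
$\theta_i>0$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with
means $\Omega_{ij}$, where
\[
\Omega=\Theta\Pi P\Pi'\Theta .
\]
In particular $0\le\Omega_{ij}\le\theta_i\theta_j$. The pure nodes of community $k$
form the set $\mathcal N_k=\{i:\pi_i(k)=1\}$. We take $K\ge2$, since for $K=1$ all
true and estimated memberships equal $1$.

\section{Methodology}\label{sec3}

Let $d_i=\sum_jA_{ij}$, and let $\tau\ge0$ be a regularizer, which may depend on $A$.
Mixed-ISC \cite{QW} has three steps.
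\begin{itemize}
\item \texttt{ISC step.} Put $D_\tau=\mathrm{diag}(\tau+d_i)$ and
$L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$, with eigenvalues $\hat\lambda_j$. Let the
columns of $\hat H$ be orthonormal eigenvectors for
$\hat\lambda_1,\dots,\hat\lambda_{K+1}$. Form
$\hat X=\hat H\,\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_{K+1})=L_\tau\hat H$
and its row normalization $\hat X^*$.
\item \texttt{Cluster Centers Hunting (CCH) step.} Choose
$\hat V\in\mathbb R^{K\times(K+1)}$ minimizing $\mathcal L_n(\hat X^*;\cdot)$, where
\[
\mathcal L_n(Q;U)=\frac1n\sum_{i=1}^n\min_{k}\|Q_i-U_k\|.
\]
\item \texttt{Membership Reconstruction (MR) step.} Put
$\hat Y=\max(\hat X^*\hat V^+,0)$, entrywise, and return $\hat\Pi=\hat Y^*$, with
rows $\hat\pi_i$.
\end{itemize}
The theory in \cite{QW} uses this $l_2$ normalization in the last step. The $l_1$
normalization used there in computations is covered by Remark \ref{l1}. Where the
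MR step is undefined, $\hat\pi_i$ may be any nonnegative unit vector.

\section{Main results}\label{sec4}

Let $\delta_i=\sum_j\Omega_{ij}$, $\mathscr D_\tau=\mathrm{diag}(\tau+\delta_i)$,
$\mathscr L_\tau=\mathscr D_\tau^{-1/2}\Omega\mathscr D_\tau^{-1/2}$ and
$\nu=\theta_{\max}\|\theta\|_1$. The first two assumptions of \cite{QW} are that, for
positive constants $c_1,c_2,c_3$,
\begin{gather}
\min_k|\mathcal N_k|\ge c_1n,\qquad
\min_k\sum_{i\in\mathcal N_k}\theta_i^2\ge c_2\|\theta\|^2,\qquad
\theta_{\max}\le c_3,\label{a1}\\
\frac{\log^2(n)\sqrt\nu}{\theta_{\min}\|\theta\|\sqrt n}\to0.\label{a2}
\end{gather}
The matrix $\mathscr L_\tau$ then has rank $K$. Denote its nonzero eigenvalues by
$\lambda_k$ and corresponding orthonormal eigenvectors by $\eta_k$. Put
$H=[\eta_1,\dots,\eta_K,\mathbf 0]$, $X=\mathscr L_\tau H$ and
$m=\min_i\min\{\|\hat X_i\|,\|X_i\|\}$. The third assumption is
\begin{equation}\label{a3}
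\hat\lambda_1\ge\dots\ge\hat\lambda_K>|\hat\lambda_{K+1}|,\qquad
\lambda_1\ge\dots\ge\lambda_K>0.
\end{equation}
With $\Delta_{\max}=\max_id_i$ and $\Delta_{\min}=\min_id_i$, define
\begin{gather*}
h=\max\Big\{1-\sqrt{\tfrac{\tau+\Delta_{\min}}{\tau+\delta_{\max}}},\
\sqrt{\tfrac{\tau+\Delta_{\max}}{\tau+\delta_{\min}}}-1\Big\},\\
err_n=\Big(\frac{\Delta_{\max}}{\sqrt{\tau+\Delta_{\max}}}
+\frac{\delta_{\max}}{\sqrt{\tau+\delta_{\max}}}\Big)\frac{h}{\sqrt{\tau+\Delta_{\min}}}
+\frac{C_0\sqrt{\nu\log n}}{\sqrt{(\tau+\Delta_{\min})(\tau+\delta_{\min})}}.
\end{gather*}
The constant $C_0$ is unspecified in \cite{QW}; any $C_0\ge5$ will do. As is implicit
there, all denominators in this section are taken to be positive. The first lemma
is deterministic and covers the ISC step.

\begin{lem}\label{lemX}
If $\|A-\Omega\|\le C_0\sqrt{\nu\log n}$, there is an orthogonal matrix $O$ such that
\[
\|\hat X^*O-X^*\|_F\le 5K\,err_n/m .
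\]
\end{lem}

Let $V$ minimize $\mathcal L_n(X^*;\cdot)$, and let $\mathcal F$ be the distribution
of a row of $X^*$. We allow both meanings of this phrase: $\mathcal F$ is either the
empirical distribution of the rows or, as in the proof in \cite{QW}, a law from
which they are drawn independently. Put
\[
\mathcal L(\mathcal F;U)=\int\min_k\|x-U_k\|\,d\mathcal F(x),\qquad
D_H(U,V)=\min_\sigma\|\sigma U-V\|_F,
\]
where $\sigma$ permutes the $K$ centers. Let $\mathcal B$ be the set of
$K\times(K+1)$ matrices with all rows in the closed unit ball. The remaining
assumptions are that, for constants $\kappa,m_V>0$,
\begin{gather}
\kappa K^{-1}D_H(U,V)\le\mathcal L(\mathcal F;U)-\mathcal L(\mathcal F;V)
\quad\text{for all }U\in\mathcal B,\label{a4}\\
\lambda_{\min}(VV')\ge m_V.\label{a5}
\end{gather}
Define
\[
Y=\max(X^*V^+,0),\qquad m_Y=\min_i\|Y_i\|,\qquad
\omega=\sup_{U\in\mathcal B}|\mathcal L_n(X^*;U)-\mathcal L(\mathcal F;U)|.
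\]
The second lemma is also deterministic and covers the CCH and MR steps together.

\begin{lem}\label{lemY}
Assume \eqref{a3}--\eqref{a5}. Let $O$ be orthogonal and
$e=\|\hat X^*O-X^*\|_F/\sqrt n$. After relabeling the estimated communities,
\[
\frac{\|\hat\Pi-Y^*\|_F}{\sqrt n}\le\frac{4K(3e+2\omega)}{\kappa\,m_Vm_Y}.
\]
\end{lem}

Probability enters only through the third lemma.

\begin{lem}\label{lemP}
Assume \eqref{a1} and \eqref{a2}. For large $n$, with probability at least $1-n^{-4}$,
\[
\|A-\Omega\|\le5\sqrt{\nu\log n}\qquad\text{and}\qquad
\omega\le\frac{6K\,err_n}{m\sqrt n}.
\]
\end{lem}

The bound of \cite{QW} is expressed through
\begin{gather*}
\beta_n=\Big(\sqrt{K+1}+\frac{K\delta_{\max}}{\lambda_K(\tau+\delta_{\max})}\Big)
\frac{err_n}{m},\\
Err_n=\Big(\frac{2K^2}{m_V-2CK^{3/2}\beta_n/\sqrt n}+\sqrt K\Big)\frac{CK\beta_n}{m_V}
+\frac{K\beta_n}{m_V}.
\end{gather*}
The calculation there leads to $C=8/\kappa$, and we allow any $C\ge8/\kappa$.

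\begin{thm}\label{main}
Under $DCMM(n,P,\Theta,\Pi)$, assume \eqref{a1}--\eqref{a5}. For large $n$, with
probability at least $1-n^{-4}$ and after relabeling the estimated communities,
\[
\frac{\|\hat\Pi-Y^*\|_F}{\sqrt n}
\le\frac{108K^2\,err_n}{\kappa\,m\,m_Vm_Y\sqrt n}
\le\frac{2Err_n}{m_Y\sqrt n}.
\]
\end{thm}

Some assumptions concern random quantities. The meaning is that, outside an event
of probability at most $n^{-4}$, the conclusion holds whenever they do.

\begin{rem}
The outer inequality is \cite[Theorem 4.5]{QW}. The matrix $Y^*$ is written $\Pi$
there, since the first line of that proof substitutes $\pi_i=Y_i/\|Y_i\|$. Two
details of \eqref{a4} differ from the printed version. First, the formula for $D_H$
in \cite{QW} permutes columns; we permute centers, in agreement with the wording of
the assumption there and with \cite{OCCAM}. Second, \cite{QW} requires the
inequality for all $U$. This is impossible for $K\ge2$, because the loss stays
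bounded when one center goes to infinity. We assume it only on $\mathcal B$, which
is weaker and can be satisfied (Proposition \ref{target}).
\end{rem}

\begin{rem}\label{l1}
If the rows of $\hat Y$ and $Y$ are normalized in $l_1$ instead, the theorem holds
with $K^{5/2}$ in place of $K^2$ and with the same right-hand side.
\end{rem}

\section{Application to the model memberships}\label{sec5}

It remains to say when $Y^*$ describes the memberships in the model. Put
$W=P\Pi'\Theta\mathscr D_\tau^{-1/2}$ and $G=\mathrm{diag}(\|W_1\|,\dots,\|W_K\|)$.
Part (a) below is the familiar cone structure of \cite{MSC} and
\cite[Lemma 2.3]{MixedRSC}, written for the present embedding.

\begin{prop}\label{target}
(a) Suppose that $V_k=X_i^*$ for $i\in\mathcal N_k$ and every $k$. Then
$Y^*=(\Pi G)^*$. In particular, $Y^*=\Pi^*$ if the rows of $W$ have equal norms.

(b) There is a sequence of models with $K=2$ in which \eqref{a1}--\eqref{a5} hold with
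probability tending to one and $Err_n/(m_Y\sqrt n)\to0$ in probability, while
$\|\hat\Pi-\Pi^*\|_F/\sqrt n$, minimized over labelings, converges in probability to a
positive number.
\end{prop}

Since $\Omega=(\Theta\Pi G)(G^{-1}PG^{-1})(\Theta\Pi G)'$, in case (a) the matrix $Y^*$
gives the memberships of an equivalent parametrization; see
\cite[Section 2.3]{PA} for this ambiguity. The example for (b) also works when $P$
is rescaled to have unit diagonal, as in \cite{JKL}, and under $l_1$ normalization.

\section{Discussion}\label{sec6}

The analysis of Mixed-ISC reduces to two deterministic lemmas and standard tail
bounds. The middle expression in Theorem \ref{main} is smaller than the original
bound by a factor of order at least $K^2\lambda_1/(\lambda_Km_V)$. Its proof uses
\eqref{a3} only through $\operatorname{rank}\hat X\ge K$, and does not need the
first denominator in $Err_n$ to be positive. Like the original bound, it yields
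consistency only when $err_n$, $m$ and $m_Y$ are suitably controlled, a question we
do not address in general.

\appendix
\section{Proofs for Mixed-ISC}\label{appA}

We use three standard results.
\begin{itemize}
\item \emph{Best approximation} \cite{Mirsky}. Keeping the $r$ leading eigenpairs of a
symmetric matrix gives a nearest matrix of rank at most $r$ in spectral norm.
\item \emph{Matrix Bernstein inequality} \cite[Theorem 1.4]{Tropp}. If $Z_l$ are
independent centered symmetric $n\times n$ matrices with $\|Z_l\|\le1$ and
$\|\sum_l\mathrm EZ_l^2\|\le\nu$, then
$\Pr(\|\sum_lZ_l\|\ge t)\le2n\exp\{-t^2/(2\nu+2t/3)\}$.
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. The average of $n$ independent
variables in $[0,2]$ differs from its mean by more than $t$ with probability at most
$2\exp(-nt^2/2)$.
\end{itemize}

\subsection{Proof of Lemma \ref{lemX}}
\begin{proof}
Put $R=D_\tau^{1/2}\mathscr D_\tau^{-1/2}$ and $M=R^{-1}\mathscr L_\tau$. Then $M$ has
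rank $K$, $M^*=\mathscr L_\tau^*=X^*H'$, and
\[
L_\tau-M=L_\tau(I-R)+D_\tau^{-1/2}(A-\Omega)\mathscr D_\tau^{-1/2}.
\]
We have $\|I-R\|\le h$ by the definition of $h$. Also
$\|L_\tau\|\le\Delta_{\max}/(\tau+\Delta_{\max})$, because the symmetric matrix $L_\tau$ is
similar to the nonnegative matrix $D_\tau^{-1}A$, whose row sums are $d_i/(\tau+d_i)$. Hence
$\|L_\tau-M\|\le err_n$.

The matrix $\hat L=\hat X\hat H'$ is a best approximation of $L_\tau$ of rank at most
$K+1$, so $\|\hat L-M\|\le2\|L_\tau-M\|$. Its rows have norms $\|\hat X_i\|\ge m$, and
$\hat L-M$ has rank at most $2K+1$. By \eqref{norm} and $K\ge2$,
\[
\|\hat X^*\hat H'-X^*H'\|_F=\|\hat L^*-M^*\|_F\le\frac2m\|\hat L-M\|_F
\le\frac{4\sqrt{2K+1}}{m}\,err_n\le\frac{5K}{m}\,err_n .
\]
Let $N=(X^*)'\hat X^*$. By the singular value decomposition of $N$, the maximum of
$\operatorname{tr}(NT)$ over $\|T\|\le1$ is attained at an orthogonal matrix $O$. Since
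$\|\hat H'H\|\le1$,
\[
\|\hat X^*O-X^*\|_F^2=2n-2\operatorname{tr}(NO)\le2n-2\operatorname{tr}(N\hat H'H)
=\|\hat X^*\hat H'-X^*H'\|_F^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lemY}}
\begin{proof}
Replacing $(\hat X^*,\hat V)$ by $(\hat X^*O,\hat VO)$ preserves both $\hat Y$ and the
optimality of the centers, so assume $O=I$. Put $e_i=\|\hat X_i^*-X_i^*\|$.

\emph{The centers.} Both $\hat X^*$ and $X^*$ have rank at least $K$, hence at least $K$
distinct rows. For such data every optimal center is nearest to some row; otherwise,
moving it onto a row that is not a center would lower the loss. It therefore lies in
the convex hull of the rows, since projection onto the hull brings an outside point
strictly closer to every row. Thus $\hat V,V\in\mathcal B$, the last column of $V$ is zero,
and $m_V\le1$.

The distance to a set is $1$-Lipschitz, so
$|\mathcal L_n(\hat X^*;U)-\mathcal L(\mathcal F;U)|\le e+\omega$ on $\mathcal B$. By
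\eqref{a4} and the optimality of $\hat V$, after relabeling,
\begin{equation}\label{gamma}
\gamma:=\|\hat V-V\|_F\le\frac K\kappa\big(\mathcal L(\mathcal F;\hat V)-\mathcal L(\mathcal F;V)\big)
\le\frac{2K}{\kappa}(e+\omega).
\end{equation}

\emph{The memberships.} We claim that, for each $i$,
\begin{equation}\label{row}
\|\hat\pi_i-Y_i^*\|\le\frac{4(e_i+\gamma)}{m_Vm_Y}.
\end{equation}
Let $s=\sqrt{m_V}\le 1$ and $z=X_i^*V^+$, so that $m_Y\le\|z\|\le1/s$. If $\gamma>s/2$, the
right side of \eqref{row} exceeds $2$ and there is nothing to prove. Otherwise
$\sigma_{\min}(\hat V)\ge s-\gamma\ge s/2$. The rows of $V$ form a basis of
$\mathbb R^K\times\{0\}$, which contains $X_i^*$. Hence $zV=X_i^*$, and
\[
\hat X_i^*\hat V^+-z=\big(\hat X_i^*-X_i^*+z(V-\hat V)\big)\hat V^+ .
\]
Taking positive parts does not increase distances, so
$\|\hat Y_i-Y_i\|\le(2/s)(e_i+\gamma/s)\le2(e_i+\gamma)/m_V$. Now \eqref{norm} gives
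\eqref{row}.

Taking the root mean square of \eqref{row} over $i$ yields
$\|\hat\Pi-Y^*\|_F/\sqrt n\le4(e+\gamma)/(m_Vm_Y)$. Finally $\kappa\le K$, because the right
side of \eqref{a4} is at most $D_H(U,V)$. So \eqref{gamma} gives
$e+\gamma\le K(3e+2\omega)/\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{lemP}}
\begin{proof}
We have $\sqrt n\,\theta_{\min}\|\theta\|\le n\theta_{\min}\theta_{\max}\le\nu$, so \eqref{a2} gives
$\nu\ge16\log n$ for large $n$. Given the parameters, $A-\mathrm EA$ is a sum of
independent centered matrices of norm at most $1$, one for each pair $i<j$. Their
expected squares add up to a diagonal matrix with entries at most $\delta_{\max}\le\nu$.
Bernstein's inequality gives $\|A-\mathrm EA\|\le4\sqrt{\nu\log n}$ except with probability
$2n^{-5}$. As $\|\mathrm EA-\Omega\|=\max_i\Omega_{ii}\le c_3^2$, the first bound follows.

If $\mathcal F$ is the empirical distribution, then $\omega=0$ and we are done. For
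independent rows, round the entries of $U\in\mathcal B$ toward zero to multiples of $1/n$.
This changes each loss by at most $\sqrt{K+1}/n$ and leaves at most
$(2n+1)^{K(K+1)}\le n^{4K^2}$ matrices, all in $\mathcal B$. Hoeffding's inequality with
$t=4K\sqrt{\log(n)/n}$ and a union bound give $\omega\le6K\sqrt{\log(n)/n}$ except with
probability $2n^{-4K^2}$. For a node $i$ with $\theta_i=\theta_{\min}$,
\[
m^2\le\|(L_\tau)_i\|\,\|(\mathscr L_\tau)_i\|
\le\frac{\sqrt n}{\tau+\Delta_{\min}}\cdot\frac{\theta_{\min}\|\theta\|}{\tau+\delta_{\min}}
\le\frac{\nu}{(\tau+\Delta_{\min})(\tau+\delta_{\min})}\le\frac{err_n^2}{\log n}.
\]
Thus $\sqrt{\log n}\le err_n/m$, which gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Remark \ref{l1}}
\begin{proof}
Put $\varepsilon=err_n/(m\sqrt n)$. On the event of Lemma \ref{lemP} we have
$\omega\le6K\varepsilon$, and Lemma \ref{lemX} provides $O$ with $e\le5K\varepsilon$. Then
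$3e+2\omega\le27K\varepsilon$, and Lemma \ref{lemY} gives the first inequality. For $l_1$
normalization, apply \eqref{norm} in $l_1$ when deriving \eqref{row}. This costs a factor
$\sqrt K$, since $\|y\|\le\|y\|_1\le\sqrt K\|y\|$.

The row-sum argument used for $L_\tau$ also gives
$\lambda_K\le\lambda_1\le\delta_{\max}/(\tau+\delta_{\max})$, so $\beta_n\ge(K+1)err_n/m$. Using
$C\ge8/\kappa$, $m_V\le1$ and $K\ge2$, we obtain
\[
\frac{2Err_n}{\sqrt n}\ge\frac{4CK^3\beta_n}{m_V^2\sqrt n}
\ge\frac{32K^3(K+1)\varepsilon}{\kappa\,m_V}\ge\frac{108K^{5/2}\varepsilon}{\kappa\,m_V}.
\]
This proves the second inequality for both normalizations.
\end{proof}

\section{Proof of Proposition \ref{target}}
\begin{proof}
(a) We have $X_i^*H'=(\mathscr L_\tau)_i^*=\pi_iW/\|\pi_iW\|$, and so $VH'=G^{-1}W$. As
$x\mapsto xH'$ is injective on $\mathbb R^K\times\{0\}$, it follows that
$X_i^*=\pi_iGV/\|\pi_iW\|$. Hence $Y_i=\pi_iG/\|\pi_iW\|$.

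(b) Let $12$ divide $n$, and take $\tau=0$, $\theta_i=1$ and
$P=\frac14\left(\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right)$. Give the memberships
$(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ to fractions $\frac7{12}$, $\frac14$ and $\frac16$ of
the nodes. Then \eqref{a1} and \eqref{a2} hold, every $\delta_i$ equals $5n/12$, and
$\|W_1\|^2:\|W_2\|^2=71:84$. Let $\mathcal F$ be the empirical distribution. The three
types of nodes have rows $v_1,v_2,w$ in $X^*$, with $w$ on the shorter arc between $v_1$
and $v_2$. Thus $r:=\min_k\|w-v_k\|\le\ell:=\|v_1-v_2\|\le2$.

Let $V$ have rows $v_1,v_2$, so that its loss is $r/6$, and let $U\in\mathcal B$. If one row
of $U$ is nearest to both $v_1$ and $v_2$, the loss of $U$ exceeds that of $V$ by at least
$\ell/4-r/6\ge\ell/12$, while $D_H(U,V)<3$. Otherwise let $a$ be the sum of the distances
from $v_1$ and $v_2$ to their nearest rows of $U$. Then $D_H(U,V)\le a$, and the excess loss is
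at least $a/4-a/6=a/12$. So $V$ is the optimal set of centers and \eqref{a4} holds with
$\kappa=\ell/18$. The numbers $\ell$, $\lambda_2$, $\lambda_{\min}(VV')$ and $m_Y$ are positive and
independent of $n$. In particular \eqref{a5} holds.

The following statements hold with probability tending to one. By Hoeffding's
inequality, $\max_i|d_i-5n/12|=O(\sqrt{n\log n})$, so $h$ and $err_n$ are
$O(\sqrt{\log(n)/n})$. The proof of Lemma \ref{lemX} then gives
$\|L_0-\mathscr L_0\|=o(1)$, and \eqref{a3} follows. The unit vector $u$ with
$u_i=(d_i/\sum_jd_j)^{1/2}$ satisfies $L_0u=u$, hence $\hat Lu=u$. Therefore
$\|\hat X_i\|=\|\hat L_i\|\ge u_i$. Both $u_i$ and $\|X_i\|=\|(\mathscr L_0)_i\|$ are of order
$n^{-1/2}$, so $m\sqrt n$ is bounded away from zero. Consequently $\beta_n/\sqrt n=o(1)$,
the denominators in $Err_n$ are positive, and $Err_n/(m_Y\sqrt n)=o(1)$.

By Theorem \ref{main}, $\|\hat\Pi-Y^*\|_F/\sqrt n\to0$ in probability after relabeling. By (a),
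$Y_i$ is proportional to $(\sqrt{71},\sqrt{84})$ on the $n/6$ mixed nodes. Their memberships
are proportional to $(1,1)$, or to $(\sqrt2,\sqrt3)$ once $P$ is rescaled to unit diagonal.
Neither direction agrees with $(\sqrt{71},\sqrt{84})$ under either labeling.
\end{proof}

\end{document}
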